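# SHARP REGULARITY OF DINI DIRECTIONAL DERIVATIVES OF CONE-CONVEX SET-VALUED MAPPINGS WITH APPLICATIONS IN SET OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how the Dini directional derivative $F'(x,u)$ of Han, Huang, and Wen depends on the point $x$. Let $F$ be a $K$-convex set-valued mapping on $\mathbb R^n$, $n\ge2$, with nonempty $K$-bounded values in a normed space ordered by a solid cone $K$. We prove that the local $L^1$-Sobolev exponent of $F'(\cdot,u)$ is at least $1/2$ for every $u$. For $1/2\le s\le2/3$, the unit directions with exponent at most $s$ form a set of Hausdorff dimension at most $n-2+(2s-1)/(1-s)$. A single mapping with compact convex values in $\mathbb R^3$ attains all these bounds, which no locally bounded mapping into a plane can do. As an application, we consider $K$-convex problems in two variables with compact values ordered by an orthant. We characterize, by an integral test, the continuous graphs that locally bound the minimal solution set and are translated in a prescribed way by small linear perturbations of the objective. The largest Hausdorff dimension of such a graph is $3/2$.

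**Keywords.** Dini directional derivative; Fractional regularity; Hausdorff dimension; Oriented distance function; Set optimization problem.

## 1. Introduction

In a set optimization problem, the values of the objective are sets, and they are compared by a set relation [1]. Scalarization makes it possible to write first-order conditions for such problems as inequalities between numbers. Ha [2] extended the oriented distance of Hiriart-Urruty [3] to a function $h_K$ of two sets, which was studied further by Jiménez, Novo, and Vílchez [4]. Han, Huang, and Wen [5] examined the negative values of $h_K$ and introduced the Dini directional derivative
$$F'(x,u)=\lim_{t\downarrow0}\frac1t\,h_K(F(x+tu),F(x)).$$
For $K$-convex mappings with $K$-bounded values, they proved that it exists and is positively homogeneous and convex in $u$. They also obtained a sufficient condition for minimality and, at points with $K$-compact values, a characterization of weak minimality.

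These results reproduce the behaviour of a scalar convex function in the variable $u$. The scalar theory also gives regularity in the variable $x$: the gradient of a convex function has locally bounded variation (see [6]). To the best of our knowledge, neither a counterpart of this fact nor a counterexample has been published for $F'$.

Our first aim is to determine how far [5, Theorem 4.1] can be strengthened in this respect. Let $\alpha_F(u)$ be the number of derivatives that $F'(\cdot,u)$ has in $L^1_{\rm loc}$, capped at one. For mappings on $\mathbb R^n$, $n\ge2$, satisfying the assumptions of that theorem, we prove that $\alpha_F(u)\ge1/2$ for every $u$ and that
$$\dim_H\{u\in S^{n-1}:\alpha_F(u)\le s\}\le n-2+\frac{2s-1}{1-s},\qquad \frac12\le s\le\frac23. \tag{1.1}$$
We then construct one mapping with compact convex values in $\mathbb R^3$ for which the exponent $1/2$ occurs and (1.1) is an equality for every $s$. For locally bounded mappings into a plane, the least possible exponent is $2/3$.

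Several ideas in the proofs come from other subjects. The monotonicity of $F'(\cdot,u)$ along lines parallel to $u$ is, up to sign, a one-sided Lipschitz condition in the sense of Donchev and Farkhi [7]. The transfer of regularity from $u$ to $x$ goes back to Hörmander [8]. Bouchut [9] showed for kinetic equations that $\beta$ derivatives in velocity give $\beta/(1+\beta)$ derivatives in position; see Niebel [10] for recent results. Those estimates use norms taken over all velocities, whereas we need an $L^1$ estimate at one prescribed direction. It reduces the upper bound (1.1) to a property of convex functions that is essentially due to Buczolich and Seuret [11]. Our examples use the device behind Whitney's example [12] and a Cantor set of the kind used to prove Jarník's theorem [13].

Our second aim is to describe the effect of this roughness on solution sets. For smooth strongly convex multiobjective problems, Hamada et al. [14] showed that, under a restriction on the dimensions, a generic linear perturbation makes the Pareto set diffeomorphic to a simplex. We consider convex set optimization problems in two variables, with compact values ordered by an orthant. We ask for which continuous $\psi$ the solution set can be locally $\{x:x_1+\psi(x_2)\ge g_1\}$ after every small linear perturbation $g$, and we give a necessary and sufficient condition. In particular, the minimal solutions missed by the sufficient condition of [5] can form a set of dimension $3/2$ for all small $g$.

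Section 2 collects definitions and auxiliary facts. The regularity estimates and their sharpness are proved in Section 3. Solution sets are treated in Section 4, and Section 5 contains concluding remarks.

## 2. Preliminaries

Let $Y\ne\{0\}$ be a normed space, and let $K\subseteq Y$ be a closed, convex and pointed cone with $\operatorname{int}K\neq\emptyset$. The oriented distance
$$\Delta_{-K}(y)=\operatorname{dist}(y,-K)-\operatorname{dist}(y,Y\setminus(-K))$$
is sublinear, $1$-Lipschitz and nondecreasing in the order of $K$ (see [5, Lemma 2.1]). For nonempty $A,B\subseteq Y$, put
$$h_K(A,B)=\sup_{b\in B}\inf_{a\in A}\Delta_{-K}(a-b).$$
A set is $K$-bounded if it lies in the sum of a ball and $K$. The function $h_K$ is finite on nonempty $K$-bounded sets [2]. The subadditivity of $\Delta_{-K}$ gives
$$h_K(A_1,A_3)\le h_K(A_1,A_2)+h_K(A_2,A_3). \tag{2.1}$$

Throughout, $n\ge2$, $|\cdot|$ is the Euclidean norm, $t_\pm=\max\{\pm t,0\}$, and $\mathbf 1=(1,\dots,1)$. The constant $C$ may change from line to line.

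**Definition 2.1.** A mapping $F:\mathbb R^n\rightrightarrows Y$ is said to be

(i) $K$-convex if $\lambda F(x)+(1-\lambda)F(y)\subseteq F(\lambda x+(1-\lambda)y)+K$ for all $x,y$ and $\lambda\in[0,1]$;

(ii) locally bounded if the union of its values over each ball is bounded.

Write $A\le^lB$ if $B\subseteq A+K$, and $A\ll^lB$ if $B\subseteq A+\operatorname{int}K$. The set $E_l(F)$ of $l$-minimal solutions consists of those $x$ for which $F(y)\le^lF(x)$ implies $F(x)\le^lF(y)$ for all $y\in\mathbb R^n$. Replacing $\le^l$ by $\ll^l$ defines the set $W_l(F)$ of weak $l$-minimal solutions. We abbreviate
$$d(y,x)=h_K(F(y),F(x)).$$

**Lemma 2.1.** [5, Theorems 3.3 and 4.1–4.3] *Let $F:\mathbb R^n\rightrightarrows Y$ be $K$-convex with nonempty $K$-bounded values. Then*

*(i) $h_K(A+D,B+D)\le h_K(A,B)$ for nonempty $K$-bounded sets $A,B,D$;*

*(ii) $F'(x,u)$ exists, equals $\inf_{t>0}d(x+tu,x)/t$, and is positively homogeneous and convex in $u$;*

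*(iii) if $F'(x,u)>0$ for all $u\ne0$, then $x\in E_l(F)$;*

*(iv) if $F(x)$ is compact, then $x\in W_l(F)$ if and only if $F'(x,u)\ge0$ for all $u$.*

**Lemma 2.2.** *Let $F$ be as in Lemma 2.1. Then*

*(i) $d(x,x)=0$, and $d(\cdot,x)$ is convex;*

*(ii) for every $R>0$, there is $L$ such that $d(y,x)\le L|y-x|$ and $|F'(x,u)|\le L|u|$ whenever $|x|,|y|\le R$; moreover, $F'$ is upper semicontinuous;*

*(iii) $F'(x,u)\le d(x+tu,x)/t\le F'(x+tu,u)$ for all $t>0$;*

*(iv) if $x\in E_l(F)$, then $F'(x,u)\ge0$ for all $u$.*

*Proof.* (i). Clearly $d(x,x)\le0$, and (2.1) gives $d(x,x)\le2d(x,x)$. Convexity follows from Definition 2.1, because $\Delta_{-K}$ is convex and nondecreasing.

(ii). Let $C_0=\max_{|y|\le R+1}d(y,0)$. For $|x|\le R+1$, part (i) and (2.1) give
$$d(0,x)\le\tfrac12d(-x,x)\le\tfrac12C_0+\tfrac12d(0,x).$$
Hence $d(y,x)\le2C_0$ for $|x|,|y|\le R+1$. By the convexity of $d(\cdot,x)$, both estimates hold with $L=2C_0$. It follows from (2.1) that $d$ is continuous, so $F'$ is an infimum of continuous functions.

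(iii). The first inequality is Lemma 2.1 (ii). For $y=x+tu$ and $r>0$, convexity and (2.1) give
$$\frac{d(y,x)}t\le\frac{d(y+ru,x)-d(y,x)}r\le\frac{d(y+ru,y)}r.$$
Let $r\downarrow0$.

(iv). If $F'(x,u)<0$, then $d(y,x)<0$ for some $y$, and so $F(y)\le^lF(x)$. The reverse relation fails because $d(x,y)\ge-d(y,x)>0$. □

For a function $f$ on $\mathbb R^n$, let $T_vf=f(\cdot+v)$ and $D_v=T_v-I$.

**Definition 2.2.** The exponent $\alpha_F(u)$ is the supremum of those $s\in[0,1]$ such that, for every ball $B$,
$$\int_B|F'(x+v,u)-F'(x,u)|\,dx=O(|v|^s)\quad\text{as }v\to0.$$

Equivalently, $\alpha_F(u)$ is the supremum of those $s\in[0,1)$ for which $F'(\cdot,u)\in W^{s,1}_{\rm loc}$. If $F'(\cdot,u)$ has locally bounded variation, then $\alpha_F(u)=1$.

**Lemma 2.3.** [13, Chapters 4 and 7] *The Hausdorff dimension $\dim_H$ has the following properties.*

*(i) If $\mu$ is a Radon measure on $\mathbb R^n$ and $\beta>0$, then the set of $u$ with $\limsup_{r\downarrow0}r^{-\beta}\mu(B(u,r))=\infty$ has dimension at most $\beta$.*

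*(ii) $\dim_H(A\times B)\ge\dim_HA+\dim_HB$ for nonempty Borel sets $A$ and $B$.*

*(iii) Suppose that, in a Cantor construction on the line, each interval of level $k-1$ contains at least $m_k\ge2$ intervals of level $k$, separated by gaps of length at least $\xi_k$, where $0<\xi_{k+1}<\xi_k$. Then the limit set has dimension at least*
$$\liminf_{k\to\infty}\frac{\log(m_1\cdots m_{k-1})}{-\log(m_k\xi_k)}.$$

The next lemma is a form of the upper bound in [11]. We include its short proof.

**Lemma 2.4.** *Let $P:\mathbb R^n\to\mathbb R$ be convex and $0<\gamma<1$. Outside a set of points $u$ of Hausdorff dimension at most $n-1+\gamma$,*
$$P(u+w)+P(u-w)-2P(u)=O(|w|^{1+\gamma})\quad\text{as }w\to0. \tag{2.2}$$

*Proof.* The distributional Laplacian $\mu$ of $P$ is a Radon measure. By Lemma 2.3 (i), it suffices to consider $u$ with $\mu(B(u,r))=O(r^{n-1+\gamma})$. The mean of $P-P(u)$ over the sphere of radius $r$ about $u$ is
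$$c_n\int_0^r\rho^{1-n}\mu(B(u,\rho))\,d\rho=O(r^{1+\gamma}).$$
The left side of (2.2) is a nonnegative convex function of $w$. Its value at $w$ is at most its mean over $B(w,|w|)$, and hence at most $2^n$ times its mean over $B(0,2|w|)$. This gives (2.2). □

## 3. Regularity of Dini Directional Derivatives and Its Sharpness

In this section, we first prove the regularity estimates and then construct mappings that attain them.

Let $F$ be as in Lemma 2.1, and fix a nonnegative $\zeta\in C_c^\infty(\mathbb R^n)$. Put
$$p_u=F'(\cdot,u),\qquad f_u=\zeta p_u,\qquad P_\zeta(u)=\int f_u\,dx.$$
The function $P_\zeta$ is finite and sublinear. By Lemma 2.2 (ii) and (iii), for $|u|\le2$ and $0<t\le1$,
$$\int\zeta|D_{tu}p_u|\,dx=\int\zeta D_{tu}p_u\,dx=\int(D_{-tu}\zeta)p_u\,dx\le Ct.$$
Since $\zeta$ is Lipschitz and $p_u$ is locally bounded, it follows that
$$\|D_{tu}f_u\|_1\le Ct. \tag{3.1}$$

The following proposition shows that the smoothness of $P_\zeta$ at $u$ controls the regularity of $F'(\cdot,u)$.

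**Proposition 3.1.** *Let $|u|=1$ and $0\le\gamma\le1$. If $P_\zeta$ satisfies (2.2) at $u$, then*
$$\|D_vf_u\|_1\le C|v|^{(1+\gamma)/(2+\gamma)}\quad\text{for all }v\in\mathbb R^n.$$

*Proof.* Let $|w|\le1$ and $0<t\le1$. Put $a=t(u+w)$, $b=t(u-w)$ and $G=f_{u+w}+f_{u-w}-2f_u$. By Lemma 2.1 (ii), $G\ge0$. Thus (2.2) gives $\|G\|_1\le C|w|^{1+\gamma}$. Difference operators commute and have norm at most $2$ on $L^1$. Applying (3.1) in the directions $u\pm w$, we obtain
$$2\|D_aD_bf_u\|_1\le2\|D_af_{u+w}\|_1+2\|D_bf_{u-w}\|_1+4\|G\|_1\le C(t+|w|^{1+\gamma}).$$
Since $D_a=D_{tw}+T_{tw}D_{tu}$ and $D_b=D_{-tw}+T_{-tw}D_{tu}$, we have
$$D_aD_b-D_{tw}D_{-tw}=(T_{tw}D_b+D_{tw}T_{-tw})D_{tu}.$$
Using (3.1) again, together with $D_{-tw}=-T_{-tw}D_{tw}$, we get
$$\|D_{tw}^2f_u\|_1\le C(t+|w|^{1+\gamma}).$$

Let $s=(1+\gamma)/(2+\gamma)$. For $0<|v|\le1$, the choice $t=|v|^s$, $w=v/t$ yields $\|D_v^2f_u\|_1\le C|v|^s$. This bound is trivial for $|v|>1$. Iterating the identity $D_v=\frac12D_{2v}-\frac12D_v^2$, we conclude that
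$$\|D_vf_u\|_1\le\sum_{j\ge0}2^{-j-1}\|D^2_{2^jv}f_u\|_1\le C|v|^s,$$
because $s<1$. □

**Theorem 3.1.** *Assume that $F:\mathbb R^n\rightrightarrows Y$ is $K$-convex with nonempty $K$-bounded values. Then*

*(i) $\alpha_F(u)\ge1/2$ for every $u\in S^{n-1}$;*

*(ii) inequality (1.1) holds for every $s\in[1/2,2/3]$.*

*Proof.* Choose cutoffs $\zeta_i$ equal to $1$ on $B(0,i)$, $i\in\mathbb N$.

(i). Each $P_{\zeta_i}$ is Lipschitz, so Proposition 3.1 applies with $\gamma=0$.

(ii). The case $s=2/3$ is trivial. Otherwise, take $(2s-1)/(1-s)<\gamma<1$. The set of $u\ne0$ at which $P_{\zeta_i}$ fails (2.2) is invariant under positive dilations. By Lemmas 2.4 and 2.3 (ii), its intersection with $S^{n-1}$ has dimension at most $n-2+\gamma$. The same is true of the union of these intersections over $i$. Outside this union, Proposition 3.1 gives $\alpha_F(u)\ge(1+\gamma)/(2+\gamma)>s$. It remains to let $\gamma\downarrow(2s-1)/(1-s)$. □

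**Theorem 3.2.** *Assume, in addition, that $\dim Y=2$ and $F$ is locally bounded. Then $\alpha_F(u)\ge2/3$ for every $u\in S^{n-1}$.*

*Proof.* Identify $Y$ with $\mathbb R^2$, and let $\mathbb D$ be the closed Euclidean unit disc. Fix $\zeta$, and work on a ball containing all points within distance $4$ of its support. Choose $R$ with $F(x)\subseteq R\mathbb D$ on this ball, and put
$$G(x)=\operatorname{cl}(F(x)+K)\cap R\mathbb D.$$
The mapping $G$ has convex graph and compact values. Both $h_K(F(x),G(x))$ and $h_K(G(x),F(x))$ are nonpositive, so $d(y,x)=h_K(G(y),G(x))$ by (2.1).

Let $V(A)=\operatorname{area}(A+\mathbb D)^{1/2}$. By the Brunn–Minkowski inequality, $V$ is concave under Minkowski combinations. Hence $\phi=V\circ G$ is concave and bounded. For $0<|v|\le1$, put
$$A=\tfrac12G(x+v)+\tfrac12G(x-v)\subseteq G(x).$$
Let $z\in G(x)$ have the largest Euclidean distance $\varepsilon\le2R$ from $A$. A cap of height $\min\{\varepsilon,1\}$ of the disc $z+\mathbb D$ lies outside $A+\mathbb D$. Comparing areas, we get $\varepsilon^{3/2}\le C(V(G(x))-V(A))$. Consequently,
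$$h_K(A,G(x))\le C\varepsilon\le Ce(x),\qquad e:=(2\phi-T_v\phi-T_{-v}\phi)^{2/3}.$$
Moving the second difference onto $\zeta$ gives $\int\zeta e^{3/2}\,dx\le C|v|^2$. By Hölder's inequality, $\int\zeta e\,dx\le C|v|^{4/3}$.

Now let $t=|v|^{2/3}$ and $A'=\frac12G(x+v+2tu)+\frac12G(x-v)\subseteq G(x+tu)$. By (2.1), Lemma 2.1 (i) and Lemma 2.2 (iii),
$$\begin{aligned}tp_u(x)&\le d(x+tu,x)\le h_K(A',A)+h_K(A,G(x))\\&\le\tfrac12d(x+v+2tu,x+v)+Ce(x)\le tp_u(x+v+2tu)+Ce(x).\end{aligned}$$
Thus $(D_vp_u)_-\le T_vD_{2tu}p_u+Ce/t$. Integrating as in the derivation of (3.1), we obtain $\int\zeta(D_vp_u)_-\,dx\le C|v|^{2/3}$. Since $\int\zeta D_vp_u\,dx=O(|v|)$, the same bound holds for $\int\zeta|D_vp_u|\,dx$. □

We turn to the examples. The next lemma encodes a family of convex functions in one set-valued mapping. As in [12], the parameters are placed so far apart that the data vary at most quadratically between them.

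**Lemma 3.1.** *Let $\varphi_\sigma$, $\sigma\in(\{0,1\}^k)^{\mathbb N}$, be convex functions on $\mathbb R^n$, uniformly bounded on bounded sets. Let $\Omega\subseteq\mathbb R^n$, and let $r_j>0$ satisfy $\sum_j2^jr_j<\infty$. Assume that $|\varphi_\sigma-\varphi_{\sigma'}|\le r_j^2$ on $\Omega$ whenever $\sigma$ and $\sigma'$ first differ at place $j$. Put*
$$H(y,x)=\sup_\sigma\,[\varphi_\sigma(y)-\varphi_\sigma(x)],\qquad K=\mathbb R^{k+1}_+.$$
*Then there is a locally bounded $K$-convex mapping $F:\mathbb R^n\rightrightarrows\mathbb R^{k+1}$ with nonempty compact convex values such that, for $x,y\in\Omega$,*

*(i) $d(y,x)=H(y,x)$ if $\mathbb R^{k+1}$ has the maximum norm;*

*(ii) $d(y,x)=H(y,x)$ if $\mathbb R^{k+1}$ has the Euclidean norm and $H(y,x)\le0$.*

*Proof.* Let $L_j=\sum_{i\ge j}2^{i-j}r_i$. Then $L_j=r_j+2L_{j+1}$, so $\sum_{i>j}L_i\le L_j-r_j$. Therefore the points $\sum_iL_i\sigma_i\in\mathbb R^k$ form a bounded set, and two of them are at least $r_j$ apart if their sequences first differ at place $j$. Map this set by a similarity into the simplex $\{\theta\in K:\langle\theta,\mathbf 1\rangle=1\}$. We obtain points $\theta_\sigma$ and $\Lambda>0$ with
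$$|\varphi_\sigma-\varphi_{\sigma'}|\le\Lambda|\theta_\sigma-\theta_{\sigma'}|^2\quad\text{on }\Omega. \tag{3.2}$$
Define
$$\rho(x,z)=\sup_\sigma\,[\varphi_\sigma(x)-\Lambda|\theta_\sigma|^2-\langle\theta_\sigma,z\rangle],$$
$$F(x)=\Big\{z+r\mathbf 1:\ |z|\le2\Lambda,\ \ \rho(x,z)\le r\le\max_{|z'|\le2\Lambda}\rho(x,z')\Big\}.$$
The function $\rho$ is finite and jointly convex. Hence $F$ is locally bounded and $K$-convex, with nonempty compact convex values.

Given $b=z+r\mathbf 1\in F(x)$, the point $a=z+\rho(y,z)\mathbf 1\in F(y)$ satisfies $a-b\le H(y,x)\mathbf 1$. Thus $d(y,x)\le\Delta_{-K}(H(y,x)\mathbf 1)$, and the right side equals $H(y,x)$ in both cases.

For the reverse inequality, we claim that
$$\min_{b\in F(x)}\langle\theta_\sigma,b\rangle=\varphi_\sigma(x)-\Lambda|\theta_\sigma|^2,\qquad x\in\Omega. \tag{3.3}$$
The inequality "$\ge$" follows from the definition of $\rho$. At $z=-2\Lambda\theta_\sigma$, the term of index $\sigma'$ in that definition is
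$$\varphi_{\sigma'}(x)-\Lambda|\theta_{\sigma'}-\theta_\sigma|^2+\Lambda|\theta_\sigma|^2.$$
By (3.2), it is largest for $\sigma'=\sigma$. So $b=z+\rho(x,z)\mathbf 1$ gives equality in (3.3).

For both norms, $\Delta_{-K}(q)\ge\max_iq_i\ge\langle\theta_\sigma,q\rangle$. Hence (3.3) yields $d(y,x)\ge\varphi_\sigma(y)-\varphi_\sigma(x)$ for every $\sigma$. □

The following finite families produce oscillation at one scale in many directions. We write $\mathbf u(\vartheta)=(\cos\vartheta,\sin\vartheta)$.

**Lemma 3.2.** *There are absolute constants $c\in(0,1/4]$ and $C$ with the following property. Let $M\ge2$ and $N\ge1$ be integers with $N^2\le M$, and put $a=1/(N\sqrt M)$ and $\delta=1/(NM)$. Then there are convex $C^1$ functions $\phi_{l,i}$ on $\mathbb R^2$, $0\le l<N$, $0\le i<M$, such that*

*(i) $|\phi_{l,i}(x)|+|\nabla\phi_{l,i}(x)|\le C(1+|x|^2)$, and $\nabla\phi_{l,i}$ is $CM$-Lipschitz;*

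*(ii) on the unit disc,*
$$|\phi_{l,i}-\phi_{l',i'}|\le C\frac{|l-l'|}N\quad(l\ne l'),\qquad|\phi_{l,i}-\phi_{l,i'}|\le C\frac{|i-i'|}{N^2M};$$

*(iii) if $\vartheta\in[l/N,\,l/N+c/\sqrt M]$, then the maximum*
$$q(x)=\max_{l',i}\langle\nabla\phi_{l',i}(x),\mathbf u(\vartheta)\rangle$$
*is attained with $l'=l$; if also $M\ge C$, there is $v$ with $|v|=\delta/2$ such that $|D_vq|\ge a/4$ on a subset of $B(0,1/4)$ of area at least $c$.*

*Proof.* Fix $\chi\in C_c^\infty(-1/4,1/4)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1/8,1/8]$. The function
$$w(s)=\sum_{j\in\mathbb Z}\chi(s/\delta-jM)$$
has period $1/N$ and vanishes outside $S=\{s:\operatorname{dist}(s,\mathbb Z/N)\le\delta/2\}$. Since $a/\delta=\sqrt M$, the Hessian of $a^2\sin(t/a)w(s)$ is bounded below by $-\kappa_1\operatorname{diag}(1,M1_S(s))$ for an absolute constant $\kappa_1$.

Let $V$ solve $V''=M1_S-1$ with $V(0)=V'(0)=0$. The right side is even, has period $1/N$ and has mean zero. Hence $V$ is periodic, $|V'|\le1/N$ and $|V|\le1/N^2$. Put
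$$G(t,s)=a^2\sin(t/a)w(s)+\kappa_1V(s).$$
Then $G+\frac{\kappa_1}2(t^2+s^2)$ is convex. Since $a\le N^{-2}$ and $a^2/\delta=1/N$,
$$|G|\le C/N^2,\qquad G_t=a\cos(t/a)w(s),\qquad|G_s|\le C/N. \tag{3.4}$$
Let $t_l,s_l$ be the coordinates of $x$ in the basis $\mathbf u(l/N)$, $\mathbf u(l/N+\pi/2)$. For a constant $\kappa_2$ chosen below, define
$$\phi_{l,i}(x)=\frac{\kappa_1}2|x|^2+\kappa_2t_l+G(t_l,s_l-i\delta).$$
These functions are convex, and (i) and (ii) follow from the construction and (3.4).

To prove (iii), put $\omega_{l'}=\vartheta-l'/N\in[-1,1]$. Then
$$\langle\nabla\phi_{l',i}(x),\mathbf u(\vartheta)\rangle=\kappa_1\langle x,\mathbf u(\vartheta)\rangle+\kappa_2\cos\omega_{l'}+G_t\cos\omega_{l'}+G_s\sin\omega_{l'}. \tag{3.5}$$
For $l'\ne l$, we have $|\omega_{l'}|\ge3/(4N)\ge3\omega_l$, and so $\cos\omega_l-\cos\omega_{l'}\ge\omega_{l'}^2/4$. For either index $l$ or $l'$, the last two terms of (3.5) are at most $C\omega_{l'}^2$ in absolute value. A large absolute constant $\kappa_2$ therefore forces the maximum to occur at $l$.

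At the index $l$, the last term of (3.5) is at most $Cca$ in absolute value. Let $v=\frac\delta2\mathbf u(l/N+\pi/2)$, and suppose that
$$\cos(t_l/a)\ge\tfrac12,\qquad\operatorname{dist}(s_l/\delta,\mathbb Z)\le\tfrac18. \tag{3.6}$$
At $x$, we have $G_t\ge a/2$ for some $i$. At $x+v$, we have $G_t=0$ for every $i$. Thus
$$q(x)-q(x+v)\ge\frac a2\cos\frac14-2Cca-\frac{\kappa_1a}{2\sqrt M}\ge\frac a4$$
if $c$ is small and $M$ is large. Finally, the proportion of $B(0,1/4)$ on which (3.6) holds tends to $1/12$ as $M\to\infty$, uniformly in $N$ and $l$. □

**Theorem 3.3.** *Let $\mathbb R^m$ have the Euclidean norm and the ordering cone $K=\mathbb R^m_+$.*

*(i) There is a locally bounded $K$-convex mapping $F:\mathbb R^n\rightrightarrows\mathbb R^3$ with nonempty compact convex values such that $\alpha_F(e_1)=1/2$ and*
$$\dim_H\{u\in S^{n-1}:\alpha_F(u)\le s\}=n-2+\frac{2s-1}{1-s}\quad\text{for all }s\in[1/2,2/3].$$

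*(ii) There is a locally bounded $K$-convex mapping $F:\mathbb R^n\rightrightarrows\mathbb R^2$ with nonempty compact convex values such that $\alpha_F(e_1)=2/3$.*

*Proof.* (i). We proceed in three steps.

Step 1. Construction. Let $(\gamma_j)$ be a sequence of rational numbers in $(0,1)$ in which each such number occurs infinitely often. Put $\mu_1=2$ and
$$M_j=4^{\mu_j},\qquad\mu_{j+1}=M_j,\qquad N_j=4^{\lfloor\gamma_j\mu_j/2\rfloor},\qquad\varepsilon_j=\mu_j^{-8}.$$
Then
$$M_1\cdots M_{j-1}\le\mu_j^2,\qquad\sum_{i>j}\varepsilon_i\le2M_j^{-8}=o(\varepsilon_jM_j^{-2}). \tag{3.7}$$
Let $\phi^j_{l,i}$, $a_j$ and $\delta_j$ be given by Lemma 3.2 for $(M_j,N_j)$. For each sequence $\sigma=((l_j,i_j))_j$ of indices, define
$$\varphi_\sigma(x)=-\kappa x_1+\sum_j\varepsilon_j\phi^j_{l_j,i_j}(x_1,x_2),$$
where $\kappa$ is chosen in Step 2. Let $\Omega$ be the open unit ball.

Write $N_jM_j=4^{\nu_j}$, so that $\nu_j\le2\mu_j$. Encode $(l_j,i_j)$ by the $\nu_j$ digits of $l_jM_j+i_j$ in base $4$, with the most significant digit first. Concatenating these blocks identifies $\sigma$ with an element of $(\{0,1\}^2)^{\mathbb N}$.

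Suppose that $\sigma$ and $\sigma'$ first differ at digit $h$ of block $j$. Then either $0<|l_j-l_j'|\le4^{1-h}N_j$, or $l_j=l_j'$ and $|i_j-i_j'|\le4^{1-h}N_jM_j$. By Lemma 3.2 and (3.7),
$$|\varphi_\sigma-\varphi_{\sigma'}|\le C\varepsilon_j4^{-h}\quad\text{on }\Omega.$$
The series in Lemma 3.1 is therefore at most
$$C\sum_j2^{\nu_1+\dots+\nu_{j-1}}\nu_j\sqrt{\varepsilon_j}\le C\sum_j\mu_j^{-1}<\infty.$$
Let $F$ be given by that lemma with $k=2$.

Step 2. Oscillation. Let $(u_1,u_2)=\mathbf u(\vartheta)$ with $\vartheta\in[0,1]$. Let $q_j$ be the maximum in Lemma 3.2 (iii) for the $j$th family. The gradients $\nabla\varphi_\sigma$ are equicontinuous on $\Omega$, and the indices in different blocks are independent. Hence
$$\lim_{t\downarrow0}\frac{H(x+tu,x)}t=-\kappa\cos\vartheta+\sum_j\varepsilon_jq_j(x_1,x_2),\qquad x\in\Omega. \tag{3.8}$$
Choose $\kappa$ so large that this is negative for all such $x$ and $\vartheta$. By Lemma 3.1 (ii), it equals $F'(x,u)$.

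Put
$$I_j=\bigcup_{0\le l<N_j}\Big[\frac l{N_j},\ \frac l{N_j}+\frac c{\sqrt{M_j}}\Big].$$
Suppose that $\vartheta\in I_j$ and $j$ is large. Take $v_j$ from Lemma 3.2 (iii), extended by zero coordinates, and apply $D_{v_j}$ to (3.8) on $B(0,1/2)$. The terms with index less than $j$ contribute at most
$$CM_{j-1}\delta_j=C\mu_j2^{-\mu_j}a_j=o(\varepsilon_ja_j).$$
The terms with index greater than $j$ contribute $o(\varepsilon_ja_j)$ by (3.7). The $j$th term has absolute value at least $\varepsilon_ja_j/4$ on a set whose measure is bounded below. Thus
$$\int_{B(0,1/2)}|F'(x+v_j,u)-F'(x,u)|\,dx\ge c'\varepsilon_ja_j,$$
where $c'>0$ depends only on $n$.

Along the indices with $\gamma_j=\gamma$, the ratio $\log(\varepsilon_ja_j)/\log|v_j|$ tends to $(1+\gamma)/(2+\gamma)$. Consequently,
$$\alpha_F(u)\le\frac{1+\gamma}{2+\gamma}\quad\text{if }\vartheta\in I_j\text{ for infinitely many }j\text{ with }\gamma_j=\gamma. \tag{3.9}$$
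By homogeneity, (3.9) also holds when $(u_1,u_2)$ is a positive multiple of $\mathbf u(\vartheta)$.

Step 3. Dimension. Fix a rational $\gamma\in(0,1)$, and take indices $j_0<j_1<\cdots$ with $\gamma_{j_k}=\gamma$ and $j_0$ large. Each component of $I_{j_{k-1}}$ contains at least
$$m_k=\big\lfloor\tfrac c2N_{j_k}M_{j_{k-1}}^{-1/2}\big\rfloor\ge2$$
components of $I_{j_k}$, separated by gaps of length at least $\xi_k=1/(2N_{j_k})$. Moreover,
$$\log m_{k-1}\sim\tfrac\gamma2\log M_{j_{k-1}},\qquad-\log(m_k\xi_k)\sim\tfrac12\log M_{j_{k-1}}.$$
By Lemma 2.3 (iii), $\dim_H\bigcap_kI_{j_k}\ge\gamma$. The corresponding unit directions contain a bi-Lipschitz copy of the product of this set with an $(n-2)$-dimensional ball. So they have dimension at least $n-2+\gamma$, and they satisfy (3.9).

For $s>1/2$, let $\gamma\uparrow(2s-1)/(1-s)$ to obtain the required lower bound. For $s=1/2$, note that $0\in I_j$ for all $j$. By (3.9), $\alpha_F(u)\le1/2$ whenever $u_1>0$ and $u_2=0$, and these unit directions form a set of dimension $n-2$. Theorem 3.1 supplies the reverse inequalities.

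(ii). Repeat the construction with $\gamma_j=1$, so that $N_j^2=M_j$, and keep only the functions with $l_j=0$. Encode $i_j$ by its $2\mu_j$ binary digits. A first difference at digit $h$ of block $j$ now gives $|\varphi_\sigma-\varphi_{\sigma'}|\le C\varepsilon_j2^{-h}/M_j$ on $\Omega$. The series in Lemma 3.1 is at most
$$C\sum_j\mu_j^2\sqrt{\varepsilon_j}\sum_{h=1}^{2\mu_j}2^{h/2}M_j^{-1/2}\le C\sum_j\mu_j^{-2}<\infty.$$
Thus that lemma applies with $k=1$. Step 2 with $\vartheta=0$ gives $\alpha_F(e_1)\le2/3$, and Theorem 3.2 gives equality. □

**Remark 3.1.** In particular, $F'(\cdot,u)$ need not have locally bounded variation, even for compact convex values in the plane. By Theorem 3.2, the space $\mathbb R^3$ in Theorem 3.3 (i) cannot be replaced by $\mathbb R^2$.

## 4. Applications to Solution Sets of Set Optimization Problems

In this section, $n=2$, $Y=\mathbb R^m$ and $K=\mathbb R^m_+$. The solution sets do not depend on the norm of $Y$, so we use the maximum norm, for which $\Delta_{-K}(y)=\max_iy_i$. For $g\in\mathbb R^2$, consider the perturbed objective
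$$F_g(x)=F(x)-\langle g,x\rangle\mathbf 1.$$
If $F$ is as in Lemma 2.1, then so is $F_g$, and $F_g'(x,u)=F'(x,u)-\langle g,u\rangle$.

Let $\psi:\mathbb R\to\mathbb R$ be bounded and continuous with $\psi(0)=0$. We ask when there are $F$ and an open neighborhood $U$ of $0\in\mathbb R^2$ such that
$$\mathcal S(F_g)\cap U=\{x\in U:x_1+\psi(x_2)\ge g_1\}\quad\text{for all }g\in U, \tag{4.1}$$
where $\mathcal S$ is $E_l$ or $W_l$. For $s\in\mathbb R$ and $w\ge0$, put
$$\eta_s(w)=\sup_{r\in\mathbb R}\,[\psi(s)-\psi(s+r)-w|r|],\qquad J_\psi(s)=\int_0^\infty\eta_s(w)\,dw.$$
Thus $\eta_s(w)$ is the gap at $s$ between $\psi$ and its largest $w$-Lipschitz minorant. It is nonnegative, nonincreasing in $w$, and at most $2\|\psi\|_\infty$.

If $J_\psi\le J$ on an interval $I$, where $J>0$, then $\eta_s(w)\le J/w$ for $s\in I$. Optimizing in $w$ gives
$$|\psi(s)-\psi(s')|\le2\sqrt{J|s-s'|},\qquad s,s'\in I. \tag{4.2}$$
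Since the minorant is $w$-Lipschitz, we also get, for $s,s'\in I$,
$$|\eta_s(w)-\eta_{s'}(w)|\le\min\Big\{\frac Jw,\ 2\sqrt{J|s-s'|}+w|s-s'|\Big\}\le3\sqrt{J|s-s'|}. \tag{4.3}$$

**Theorem 4.1.** *Let $\psi$ be bounded and continuous with $\psi(0)=0$. The following statements are equivalent.*

*(i) For some $m$, there are a $K$-convex mapping $F:\mathbb R^2\rightrightarrows\mathbb R^m$ with nonempty compact values and a neighborhood $U$ such that (4.1) holds with $\mathcal S=E_l$ or with $\mathcal S=W_l$.*

*(ii) $J_\psi$ is bounded in a neighborhood of $0$.*

*(iii) There are a $K$-convex mapping $F:\mathbb R^2\rightrightarrows\mathbb R^8$ with nonempty compact convex values and a neighborhood $U$ such that (4.1) holds for both $E_l$ and $W_l$. Moreover, for $x,g\in U$, the sufficient condition in Lemma 2.1 (iii) holds for $F_g$ at $x$ exactly when $x_1+\psi(x_2)>g_1$.*

*Proof.* Clearly (iii) implies (i).

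(i) ⇒ (ii). The sublinear function $F'(x,\cdot)$ is the support function of the compact convex set
$$Z(x)=\{g:\langle g,u\rangle\le F'(x,u)\text{ for all }u\}.$$
Put $\xi=x_1+\psi(x_2)$. For either choice of $\mathcal S$, Lemmas 2.1 and 2.2 (iv) and (4.1) give
$$U\cap\operatorname{int}Z(x)\subseteq\{g\in U:g_1\le\xi\}\subseteq Z(x),\qquad x\in U.$$
For $x$ near $0$, we have $(\xi,0)\in U$, so $Z(x)$ contains $(\xi,0)$ and has interior points. If it contained a point with $g_1>\xi$, then by convexity it would have interior points in $U$ with $g_1>\xi$, which is impossible. Hence, for some $\varrho>0$,
$$F'(x,e_1)=x_1+\psi(x_2)\quad\text{on }[-2\varrho,2\varrho]^2. \tag{4.4}$$

Fix $|s|\le\varrho$, and define
$$\varphi(t,r)=d\big((t,s+r),(0,s)\big)-t\psi(s),\qquad\Psi(w,r)=\frac{\varphi(wr,r)}r\quad(w\ge0,\ r>0).$$
The function $\varphi$ is convex and vanishes at the origin. Thus $\Psi$ is convex in $w$ and nondecreasing in $r$. By (4.4), $\varphi(t,0)\ge0$ for $t\ge0$. When $r\le\varrho$ and $wr\le\varrho$, Lemma 2.2 (ii), (2.1) and (4.4) give
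$$\Psi(0,r)\le L,\qquad\Psi(w,r)\ge-L,\qquad\partial_w^+\Psi(w,r)\le wr+\psi(s+r)-\psi(s), \tag{4.5}$$
with $L$ independent of $s$.

Let $\eta_s^+(w)$ be the supremum defining $\eta_s(w)$, restricted to $r\ge0$. Put $w_0=0$ and $w_j=2^jb$ for $j\ge1$, where $b>0$. Let $r_j$ attain $\eta_s^+(w_j)$. Adding the two maximality inequalities for consecutive indices shows that $r_{j+1}\le r_j$. Also,
$$w_jr_j\le\psi(s)-\psi(s+r_j)\le2\|\psi\|_\infty.$$
By the uniform continuity of $\psi$ on $[-2\varrho,2\varrho]$, we can choose $b$, independently of $s$, so that $r_j\le\varrho$ and $w_jr_j\le\varrho$ for all $j$.

Suppose that $\eta_s^+(w_k)>0$. Then $r_1,\dots,r_k>0$, and (4.5) yields
$$(w_j-w_{j-1})\eta_s^+(w_j)\le\Psi(w_{j-1},r_j)-\Psi(w_j,r_j),\qquad1\le j\le k.$$
Since $\Psi(w_j,r_{j+1})\le\Psi(w_j,r_j)$ for $j<k$, summation gives
$$\sum_{j=1}^k(w_j-w_{j-1})\eta_s^+(w_j)\le\Psi(0,r_1)-\Psi(w_k,r_k)\le2L.$$
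Therefore $\int_{w_1}^\infty\eta_s^+\,dw\le\sum_jw_j\eta_s^+(w_j)\le4L$. The same argument applies to $r\le0$. Hence $J_\psi(s)\le2w_1\|\psi\|_\infty+8L$ for $|s|\le\varrho$.

(ii) ⇒ (iii). Choose $\varrho\in(0,1/2]$ and $J>0$ with $J_\psi\le J$ on $[-\varrho,\varrho]$. Put $Q=[-\varrho,\varrho]^2$ and $U=\operatorname{int}Q$. For each $c\in Q$, we construct a convex function whose right derivative in $x_1$ is at most $x_1+\psi(x_2)$, with equality at $c$.

Let $\eta=\eta_{c_2}$, extended by $\eta(w)=\eta(0)$ for $w<0$. The function $\Phi(w)=J-\int_0^w\eta$ is convex. Define
$$\Gamma_c(t,s)=\sup_{w\ge0}\big[(\Phi(w)+w\eta(w))|s|-\eta(w)t\big].$$
The coefficient of $|s|$ lies in $[0,J]$, so $\Gamma_c$ is convex and Lipschitz, uniformly in $c$. Since $-\eta(w)$ is a subgradient of $\Phi$ at $w$ and $\eta(w)\to0$ as $w\to\infty$,
$$\Gamma_c(t,s)=|s|\,\Phi(t/|s|)\quad(s\ne0),\qquad\Gamma_c(t,0)=\eta(0)t_-. \tag{4.6}$$
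For $x=c+(t,s)$, put
$$\varphi_c(x)=(c_1+\psi(c_2))t+\Gamma_c(t,s)+\tfrac12t_-^2.$$
For $s\ne0$, the definition of $\eta$ gives $\eta(t/|s|)\ge\psi(c_2)-\psi(x_2)-t_+$. By (4.6), for every $x_2$ and almost every $x_1$,
$$\partial_1\varphi_c(x)\le c_1+\psi(x_2)+t_+-t_-=x_1+\psi(x_2). \tag{4.7}$$
On the other hand,
$$\varphi_c(c+te_1)-\varphi_c(c)=t(c_1+\psi(c_2)),\qquad t\ge0. \tag{4.8}$$
Finally, (4.2), (4.3) and (4.6) imply
$$\sup_Q|\varphi_c-\varphi_{c'}|\le C\big(|c_1-c_1'|+|c_2-c_2'|^{1/2}\big). \tag{4.9}$$

Since $J_{2\psi}=4J_\psi$, we may carry out this construction for $2\psi$ and then replace $\varphi_c$ by $\frac12\varphi_c+\frac14|x|^2$. The new functions are uniformly strongly convex and satisfy (4.9). They satisfy (4.7) for the original $\psi$, and (4.8) with an additional term $t^2/4$. Let $L$ be their common Lipschitz constant on $Q$. For $x\in U$, the function
$$p(x,u)=\lim_{t\downarrow0}\frac1t\sup_{c\in Q}\,[\varphi_c(x+tu)-\varphi_c(x)]$$
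is then sublinear and $L$-Lipschitz in $u$, and $p(x,e_1)=x_1+\psi(x_2)$.

Put $R=L+2$, and consider the family
$$\varphi_c+\langle z,\cdot\rangle,\qquad c\in Q,\quad z\in\{0,-R\}\times\{-R,R\}.$$
We parametrize it by binary sequences. The first two bits select $z$. Of the remaining bits, every third is used for the binary expansion of $(c_1+\varrho)/(2\varrho)$, and the others for that of $(c_2+\varrho)/(2\varrho)$. By (4.9), two sequences with the same first $\ell$ bits give functions that differ by at most $C2^{-\ell/3}$ on $Q$. After grouping the bits in sevens, Lemma 3.1 applies with $k=7$, $r_j=C2^{-7j/6}$ and $\Omega=U$. We obtain $F:\mathbb R^2\rightrightarrows\mathbb R^8$ with
$$F_g'(x,u)=p(x,u)+R(u_1)_-+R|u_2|-\langle g,u\rangle,\qquad x\in U.$$

Let $x,g\in U$, so that $|g|<1$. If $u_1<0$, then $F_g'(x,u)\ge|u|$. If $u_1\ge0$, then
$$F_g'(x,u)\ge u_1(x_1+\psi(x_2)-g_1)+|u_2|,$$
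with equality when $u_2=0$. This proves the last assertion of (iii) and, by Lemma 2.1 (iv), formula (4.1) for $W_l$.

By Lemma 2.2 (iv), it remains to show that each $x\in W_l(F_g)\cap U$ belongs to $E_l(F_g)$. Otherwise, $h_K(F_g(y),F_g(x))\le0$ for some $y\ne x$. By Lemma 2.2 (i), we may take $y\in U$. Lemma 3.1 (i) and uniform strong convexity then give $h_K(F_g(\frac{x+y}2),F_g(x))<0$. Thus $F_g'(x,y-x)<0$, contrary to Lemma 2.1 (iv). □

We call $\psi$ *admissible* if it satisfies the conditions of Theorem 4.1.

**Corollary 4.1.** *Among bounded continuous functions with $\psi(0)=0$, the following statements hold.*

*(i) Every $\beta$-Hölder function with $1/2<\beta<1$ is admissible, and every admissible function is $1/2$-Hölder near $0$.*

*(ii) The function $\min\{|s|^{1/2},1\}$ is admissible, but its negative is not.*

*(iii) Near the origin, the graph of an admissible function has Hausdorff dimension at most $3/2$. For some admissible function, the dimension is $3/2$ in every neighborhood of the origin.*

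*Proof.* (i). For a $\beta$-Hölder function, $\eta_s(w)\le C\min\{1,w^{-\beta/(1-\beta)}\}$, which is integrable. The second assertion is (4.2).

(ii). For the first function and $|s|\le1$, we have $\eta_s(w)=(|s|^{1/2}-w|s|)_+$, so $J_\psi(s)\le1/2$. For its negative, $\eta_0(w)=1/(4w)$ when $w\ge1/2$, so $J_\psi(0)=\infty$.

(iii). The graph of a $1/2$-Hölder function has dimension at most $3/2$ [13, Chapter 11]. For $0<\beta<1$, the Weierstrass function $\sum_{j\ge0}2^{-\beta j}\cos(2\pi2^js)$ is $\beta$-Hölder, and its graph has Hausdorff dimension $2-\beta$ by Shen's theorem [15].

Take $\beta_k\in(1/2,1)$ with $\beta_k\to1/2$. By rescaling and cutting off these functions, we obtain $\beta_k$-Hölder functions $\psi_k$, supported in $(2^{-k},2^{1-k})$, whose graphs have dimension $2-\beta_k$. Since $J_{\lambda\psi}=\lambda^2J_\psi$ for $\lambda>0$, we may assume that $|\psi_k|\le1$ and $J_{\psi_k}\le1$. Put $\psi=\sum_{k\ge1}2^{-k}\psi_k$. The definition of $\eta_s$ gives $J_\psi\le\sum_k2^{-k}J_{\psi_k}\le1$. Thus $\psi$ is admissible, and its graph has the stated dimension. □

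**Remark 4.1.** Apply Theorem 4.1 to the function in Corollary 4.1 (iii). For every small $g$, the $l$-minimal solutions of $F_g$ in $U$ that are not detected by [5, Theorem 4.2] form a curve of dimension $3/2$. Single-valued objectives cannot satisfy (4.1) with this $\psi$. Indeed, if $F=(f_1,\dots,f_m)$ with convex $f_i$, then (4.4) reads $x_1+\psi(x_2)=\max_if_i'(x,e_1)$. Hence $\psi$ has bounded variation near $0$, and its graph is rectifiable there.

## 5. Conclusions

We studied the dependence on the base point of the Dini directional derivative introduced in [5]. Three results were obtained: (i) for $K$-convex mappings on $\mathbb R^n$ with nonempty $K$-bounded values, the $L^1$-Sobolev exponent is at least $1/2$ in every direction, and the exceptional directions satisfy (1.1); (ii) one mapping with compact convex values in $\mathbb R^3$ attains all these bounds, while the least exponent for locally bounded mappings into a plane is $2/3$; (iii) for problems in two variables with compact values ordered by an orthant, the boundedness of $J_\psi$ near $0$ characterizes the solution sets of the form (4.1).

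Two questions remain open. We do not know the least image dimension that can replace $8$ in Theorem 4.1. Also, the bound $3/2$ concerns only solution sets of the form (4.1). We have not determined how large the dimension of the boundary of a general solution set can be for almost every linear perturbation.

## References

[1] A.A. Khan, C. Tammer, C. Zălinescu, Set-Valued Optimization. An Introduction with Applications, Springer, Berlin, 2015.

[2] T.X.D. Ha, A Hausdorff-type distance, a directional derivative of a set-valued map and applications in set optimization, Optimization 67 (2018), 1031-1050.

[3] J.B. Hiriart-Urruty, Tangent cones, generalized gradients and mathematical programming in Banach spaces, Math. Oper. Res. 4 (1979), 79-97.

[4] B. Jiménez, V. Novo, A. Vílchez, A set scalarization function based on the oriented distance and relations with other set scalarizations, Optimization 67 (2018), 2091-2116.

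[5] Y. Han, N.J. Huang, C.F. Wen, A set scalarization function and Dini directional derivatives with applications in set optimization problems, J. Nonlinear Var. Anal. 5 (2021), 909-927.

[6] G. Alberti, L. Ambrosio, A geometrical approach to monotone functions in $\mathbb R^n$, Math. Z. 230 (1999), 259-316.

[7] T. Donchev, E. Farkhi, Stability and Euler approximation of one-sided Lipschitz differential inclusions, SIAM J. Control Optim. 36 (1998), 780-796.

[8] L. Hörmander, Hypoelliptic second order differential equations, Acta Math. 119 (1967), 147-171.

[9] F. Bouchut, Hypoelliptic regularity in kinetic equations, J. Math. Pures Appl. 81 (2002), 1135-1159.

[10] L. Niebel, Transfer of regularity by kinetic mollification along critical trajectories, arXiv:2605.13582, 2026.

[11] Z. Buczolich, S. Seuret, Multifractal properties of typical convex functions, arXiv:1704.02816, 2017.

[12] H. Whitney, A function not constant on a connected set of critical points, Duke Math. J. 1 (1935), 514-517.

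[13] K. Falconer, Fractal Geometry: Mathematical Foundations and Applications, 2nd ed., Wiley, Chichester, 2003.

[14] N. Hamada, K. Hayano, S. Ichiki, Y. Kabata, H. Teramoto, Topology of Pareto sets of strongly convex problems, arXiv:1904.03615, 2019.

[15] W. Shen, Hausdorff dimension of the graphs of the classical Weierstrass functions, Math. Z. 289 (2018), 223-266.
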